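# How Far Can Discretization Invariance of Kernel Optimal Transport Be Improved? Sharp Rates for Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Flow Matching pairs prior and data functions by entropic optimal transport, computed from $N$ numbers per function. For measures on an $H^\alpha$ ball over a $d$-dimensional periodic domain and the RBF cost on $H^k$, Xu et al. bound the error of Fourier truncation by $O(N^{-2s})$, where $s=(\alpha-k)/d>0$, at every regularization $\varepsilon$. We determine how far any $N$ linear measurements can improve this bound. With random, adaptive measurements and an arbitrary decoder, the optimal worst-case expected error has order
$$N^{-2s}\min\{1,\;N^{-1/2}+N^{-2s-1}/\varepsilon\}.$$
A Gaussian sketch of the Fourier tail gains a factor $\sqrt N$ at fixed $\varepsilon$, while no linear measurements gain more than a constant once $\varepsilon\le N^{-2s-1}$. We also find the sharp worst-case order for measures with at most $b$ atoms, and for the excess objective of the coupling between general measures. The main lower bound constructs point clouds whose transport costs differ but whose projections are statistically close. It also shows that, for small $\delta$ and large ambient dimension, approximating the Wasserstein distance between $b$-point sets to relative error $\delta$ requires $\Omega(\delta^{-2}\log b)$ linear measurements, whatever the decoder.

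## 1 Introduction

Functional Flow Matching [2] generates functions by transporting a Gaussian prior along a learned velocity field. Xu et al. [1] replace its independent pairing of prior and data samples with an entropic optimal transport (OT) plan for a kernel cost. The solver sees only a finite representation of each function. Their discretization theorem [1, Theorem 3] controls the resulting loss: on a Sobolev ball, keeping $N$ Fourier coefficients changes the objective by $O(N^{-2s})$, uniformly in $\varepsilon$.

Fourier truncation is the optimal way to reconstruct a Sobolev function, but transport needs only distances, and random projections estimate distances well. Entropic OT needs even less, because it averages over many pairs. A decoder might also remove the bias that a projection introduces. It is therefore unclear whether $N^{-2s}$ is the right rate, and lower bounds for preserving all pairwise distances do not decide the question.

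We settle it up to constants, in the worst case over the Sobolev ball, for a class of radial costs that includes the RBF and quadratic costs.

1. **The objective.** We find the minimax error from $N$ linear measurements, jointly in $N$, $\varepsilon$ and the number of atoms (Theorem 1). The same rate holds for the Hilbert Sinkhorn Divergence.
2. **An obstruction for every decoder.** We construct pairs of point clouds, one with a planted matching and one without, that $N$ linear measurements cannot tell apart (Proposition 2). As a consequence, the Johnson–Lindenstrauss dimension is optimal even for estimating one Wasserstein distance (Corollary 1).
3. **The coupling.** The optimal worst-case excess objective of a coupling computed from $N$ linear measurements has order $\min\{N^{-2s},N^{-4s-1}/\varepsilon\}$. Knowing the measures before choosing the measurements does not improve this order (Theorem 2).

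## 2 Background

### 2.1 Kernel Optimal Transport on a Sobolev Ball

Let $\Omega$ be a $d$-dimensional periodic domain, let $\alpha>k\ge0$, and put $s=(\alpha-k)/d$. Write $\|\cdot\|$ for the norm of $H^k(\Omega)$ and $|\cdot|$ for Euclidean norms. Order the real Fourier basis $(e_j)$ by frequency and normalize it in $H^k$. The $H^\alpha$ ball of radius $R$ is
$$\mathcal X=\Big\{x:\sum_jw_jx_j^2\le R^2\Big\},\qquad 1\le w_1\le w_2\le\cdots,\qquad w_j\asymp j^{2s}.$$
Let $P_n$ project onto $V_n=\operatorname{span}(e_1,\dots,e_n)$, and set $a_n=R^2/w_n\asymp n^{-2s}$. We use two properties of $\mathcal X$:
$$\|x-P_nx\|^2\le a_n\ \ (x\in\mathcal X),\qquad \{x\in V_n:\|x\|^2\le a_n\}\subset\mathcal X. \tag{1}$$

The cost is $c(x,y)=g(\|x-y\|^2)$, where $g\in C^1[0,\infty)$, $g(0)=0$ and $0<g'\le g_+<\infty$. Put $g_-=\min_{[0,4R^2]}g'$. The Sobolev-RBF cost of [1] has $g(r)=2(1-e^{-r/2\sigma^2})$, and the quadratic cost has $g(r)=r$. For $\varepsilon\ge0$, define
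$$\mathsf{KOT}_\varepsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\mathcal J(\pi),\qquad \mathcal J(\pi)=\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu),$$
omitting the entropy when $\varepsilon=0$. The debiased version, called the Hilbert Sinkhorn Divergence for kernel costs [3], is
$$S_\varepsilon(\mu,\nu)=\mathsf{KOT}_\varepsilon(\mu,\nu)-\tfrac12\mathsf{KOT}_\varepsilon(\mu,\mu)-\tfrac12\mathsf{KOT}_\varepsilon(\nu,\nu).$$

Constants, including those in $\lesssim$ and $\asymp$, may depend on $\mathcal X$ and $g$. They never depend on $N$, $\varepsilon$, $b$ or the measures.

### 2.2 Finite-Rank Representations

**Definition 1 (Rank-$N$ scheme).** A rank-$N$ scheme chooses continuous linear functionals $A=(A_1,\dots,A_N)$, observes $A_\#\mu$ and $A_\#\nu$ exactly, and returns a number $T$. It may use a random seed, and it may choose $A_{i+1}$ after seeing the pushforwards under $(A_1,\dots,A_i)$. Its rules need only be measurable.

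Let $\mathcal P_b$ be the probability measures on $\mathcal X$ supported on at most $b$ points, with $\mathcal P_\infty=\mathcal P(\mathcal X)$. The minimax error is
$$\mathcal E(N,\varepsilon,b)=\inf_{\text{schemes}}\ \sup_{\mu,\nu\in\mathcal P_b}\mathbb E\,|T-\mathsf{KOT}_\varepsilon(\mu,\nu)|.$$
The *plug-in* scheme for $A$ solves entropic OT between the pushforwards with cost $g(|u-v|^2)$.

**Definition 2 (Lift and regret).** An *$A$-lift* is a coupling obtained by drawing $(u,v)$ from any coupling of $A_\#\mu$ and $A_\#\nu$, and then drawing $x\sim\mu(\cdot\mid Ax=u)$ and $y\sim\nu(\cdot\mid Ay=v)$ independently. The *regret* of a coupling $\pi'$ is $\mathrm{Reg}(\pi')=\mathcal J(\pi')-\mathsf{KOT}_\varepsilon(\mu,\nu)$.

For $\varepsilon>0$, regret measures distance from the optimal plan $\pi$ (Appendix A.1):
$$\mathrm{Reg}(\pi')=\varepsilon\,\mathrm{KL}(\pi'\|\pi). \tag{2}$$

## 3 Kernel Optimal Transport from $N$ Measurements

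### 3.1 Sketching the Fourier Tail

Let $N\ge2$, $n=\lfloor N/2\rfloor$ and $L=\lceil n^{1+1/(4s)}\rceil$. Draw an $n\times(L-n)$ matrix $G$ of independent standard Gaussians. In Fourier coordinates, the *tail sketch* is
$$Ax=\big(P_nx,\ n^{-1/2}G(P_L-P_n)x\big). \tag{3}$$
Half of the budget stores the low frequencies exactly, and the other half estimates distances in the tail. For each fixed pair of functions, the cost error has scale at most
$$\eta=N^{-2s-1/2}.$$

### 3.2 Sharp Rates for the Objective and the Coupling

Proofs are in Appendix A. We begin with the baseline: a fixed continuous encoder cannot beat Fourier truncation, even if it is nonlinear.

**Proposition 1 (Fixed encoders).** *Let $A:\mathcal X\to\mathbb R^N$ be a fixed continuous map and let $\varepsilon>0$. Every estimate of $\mathsf{KOT}_\varepsilon$ from $(A_\#\mu,A_\#\nu)$ has worst-case error $\gtrsim N^{-2s}$. For some $\mu,\nu$, every $A$-lift has regret $\gtrsim\min\{N^{-2s},N^{-4s}/\varepsilon\}$. The plug-in scheme for $P_N$ attains both orders.*

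Randomness changes the answer by an amount that depends on $\varepsilon$ and $b$.

**Theorem 1 (Minimax discretization error).** *Let $N\ge2$, $\varepsilon\ge0$ and $b\in\{1,2,\dots,\infty\}$. Put*
$$I=\min\{N,\ 1+\log b,\ 1+\eta^2/\varepsilon^2\},$$
*where the last entry is infinite if $\varepsilon=0$. Then*
$$\mathcal E(N,\varepsilon,b)\asymp N^{-2s}\sqrt{I/N}.$$
*The same holds with $S_\varepsilon$ in place of $\mathsf{KOT}_\varepsilon$. The upper bound is attained by the plug-in scheme for either $P_N$ or the tail sketch, chosen according to $(N,\varepsilon,b)$.*

For general measures ($b=\infty$) there are three regimes.

| Regularization | Minimax error | Gain over truncation |
|---|---|---|
| $\varepsilon\ge N^{-2s-1/2}$ | $N^{-2s-1/2}$ | $\sqrt N$ |
| $N^{-2s-1}\le\varepsilon\le N^{-2s-1/2}$ | $N^{-4s-1}/\varepsilon$ | $\varepsilon N^{2s+1}$ |
| $\varepsilon\le N^{-2s-1}$ | $N^{-2s}$ | constant |

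The rate in [1] is thus optimal as a statement uniform in $\varepsilon$ and in the measures. At fixed $\varepsilon>0$, or at fixed batch size, its exponent improves by exactly $1/2$. For $H^1$ fields in two dimensions compared in $L^2$, the error falls from $N^{-1}$ to $N^{-3/2}$.

The lower bound rests on the following construction.

**Proposition 2 (Indistinguishable point clouds).** *For each $\theta\in(0,1]$ there is an integer $B\ge1$ with the following property. Let $N\ge1$ and $M=BN$, and suppose that either*
$$(J,\rho)=\Big(1,\frac1{20\sqrt N}\Big)\qquad\text{or}\qquad (J,\rho)=\Big((5B)^{2m},\sqrt{\frac m{12N}}\Big)$$
*for an integer $36\le m\le N$. Then there are two laws $\mathbb P_0,\mathbb P_1$ for points $x_1,\dots,x_J,y_1,\dots,y_J\in\mathbb R^M$, both invariant under simultaneous orthogonal transformations, such that:*

1. *The joint laws of the first $N$ coordinates of all $2J$ points differ by at most $0.04$ in total variation.*
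2. *With $\mathbb P_0$-probability at least $0.98$, all points lie in the unit ball and $|x_i-y_j|^2\ge1-\theta\rho$ for all $i,j$.*
3. *With $\mathbb P_1$-probability at least $0.98$, all points lie in the unit ball, $|x_i-y_j|^2\le1+\theta\rho$ for all $i,j$, and some perfect matching has at least $J/2$ pairs with $|x_i-y_j|^2\le1+\theta\rho-\rho$.*

**How the matching is hidden.** Under $\mathbb P_1$, each $y_j$ is a noisy copy of some $x_i$. Independent Gaussian clouds would not serve as $\mathbb P_0$, since the inner product of the projected cloud means detects the planting when $N\rho^2$ is large. We instead draw the null $y_j$ from a clipped version of the low-degree Hermite part of the planted density. This part is too flat to put any $y_j$ near an $x_i$. The remaining high-degree part carries the matching, and it nearly vanishes under projection.

The construction is finite-dimensional, so it also applies to ordinary point sets.

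**Corollary 1 (One Wasserstein distance needs the Johnson–Lindenstrauss dimension).** *For each $p\in[1,\infty)$ there are $c_p,\delta_p>0$ such that the following holds for $0<\delta\le\delta_p$ and $2\le b<\infty$. Suppose a rank-$N$ scheme on $\mathbb R^D$ approximates $W_p(\mu,\nu)$ within a factor $1\pm\delta$, with probability at least $2/3$, whenever $\mu,\nu$ are uniform on equally many, and at most $b$, points. Then*
$$N\ge c_p\min\{D,\ \delta^{-2}\log b\}.$$

The identity map or a Johnson–Lindenstrauss projection [4] attains this order.

Flow matching samples from the plan, so we turn from the objective to the coupling. Here a lower bound holds even when both measures are known in advance.

**Theorem 2 (Optimal regret of the coupling).** *Let $N\ge2$, $\varepsilon>0$ and $r=\min\{N^{-2s},N^{-4s-1}/\varepsilon\}$.*

1. *There is a constant $C_0$ with the following property. Use the tail sketch if $\varepsilon\ge C_0N^{-2s-1}$, and $P_N$ otherwise. For all $\mu,\nu\in\mathcal P(\mathcal X)$, the lift of the plug-in plan has expected regret $\lesssim r$.*
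2. *There is $\mu\in\mathcal P(\mathcal X)$, depending on $N$ but not on $\varepsilon$, such that for every linear $A$ into $\mathbb R^N$, every $A$-lift in $\Pi(\mu,\mu)$ has regret $\gtrsim r$.*

By (2), at fixed $\varepsilon$ the sketch lowers the worst-case KL error of the plan from $N^{-4s}$ to $N^{-4s-1}$. Neither principal components nor any other data-dependent linear map has a better worst-case order.

## 4 Related Work

The closest result is [1, Theorem 3], an upper bound on the objective error of Fourier truncation. Shikhman [5] studies finite-rank observations for the velocity targets of functional flow matching, and [6] proves convergence of finite-resolution entropic plans for Gaussian measures. To our knowledge, the minimax rates in Theorems 1 and 2 are new.

In dimension reduction, Larsen and Nelson [7] prove optimality of the Johnson–Lindenstrauss lemma for preserving all distances. Jayram and Woodruff [8] treat a single norm with small failure probability. Izzo, Silwal and Zhou [9] show that Gaussian projection to $o(\log b)$ dimensions can distort optimal transport. Corollary 1 needs only one output number and constant success probability. It allows arbitrary decoding and has the sharp dependence on $\delta$.

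Several ingredients are borrowed. Computing a main part exactly and randomizing the remainder goes back to Bakhvalov [10] and underlies Hutch++ [11]. Stability of entropic plans under cost perturbations is studied in [12]. The planted law is a variant of Gaussian database alignment [13]. Truncating a planted density to low degree recalls pseudo-calibration [14], and Hermite moment matching is a standard source of lower bounds [15, 16], including for Wasserstein estimation [17]. Our step is to turn the truncation into an actual null distribution that stays indistinguishable when every projected point is observed. Proposition 1 uses the Borsuk–Ulam argument of [18].

## 5 Conclusion and Limitations

For general measures on a Sobolev ball, random linear measurements improve on the order $N^{-2s}$ exactly when $\varepsilon N^{2s+1}\to\infty$, and never by more than a factor of order $\sqrt N$. Adaptivity and more elaborate decoding affect only the constants.

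**Limitations.** The sketch reads about $N^{1+1/(4s)}$ Fourier coefficients. It compresses the input to the transport solver, but it does not lower the resolution at which data must be acquired. Theorem 1 treats both marginals as unknown, and a particular known prior could allow a better rate. The randomized lower bounds require linear measurements. We have not optimized constants, treated signature kernels, or run experiments, and we make no claim about generated sample quality.

## A Technical Proofs

### A.1 Standard Results Used

**Entropic plans [19].** For a bounded measurable cost and $\varepsilon>0$, the optimal plan has density $\exp\{(\varphi(x)+\psi(y)-c(x,y))/\varepsilon\}$ with respect to $\mu\otimes\nu$, with $\varphi,\psi$ bounded. Integrating the logarithm of this density against another coupling gives (2). The same calculation shows that any coupling of this form is optimal.

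**Chi-squared variables [20, Chapter 2].** For $|u|\le1/4$, we have $\mathbb Ee^{u(\chi_n^2-n)}\le e^{2nu^2}$. Hence, for $0<t\le1$, each of the events $\chi_n^2/n\ge1+t$ and $\chi_n^2/n\le1-t$ has probability at most $e^{-nt^2/8}$.

**Hermite polynomials [21, Chapters 4–5].** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^M$, and let $(H_\beta)_{\beta\in\mathbb N_0^M}$ be its orthonormal Hermite basis. For $|\rho|<1$, the $\gamma$-density of $\mathcal N(\rho x,(1-\rho^2)\mathrm{Id})$ is $\sum_\beta\rho^{|\beta|}H_\beta(x)H_\beta$, where $|\beta|$ is the total degree. Every polynomial $\ell$ of degree at most $m$ satisfies $\|\ell\|_4^4\le9^m\|\ell\|_2^4$, with norms taken under $\gamma$.

### A.2 Proof of the Upper Bounds

For a linear map $A$, write
$$\Delta(x,y)=g(|A(x-y)|^2)-c(x,y).$$
The plug-in value $T$ equals the optimal value between $\mu$ and $\nu$ for the cost $c+\Delta$. For $\varepsilon>0$, this holds because the lift $\tilde\pi$ of the plug-in plan has the form in A.1 for that cost. For $\varepsilon=0$, it follows by pushing forward and lifting couplings. In particular,
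$$|T-\mathsf{KOT}_\varepsilon|\le\sup_{\operatorname{supp}\mu\times\operatorname{supp}\nu}|\Delta|. \tag{4}$$

**Step 1: A perturbation bound.** Let $\varepsilon>0$ and let $\pi$ be optimal for $c$. Put
$$\bar\Delta=\int\Delta\,d\pi,\qquad \Psi=\log\int\cosh(4\Delta/\varepsilon)\,d\pi.$$
We claim that
$$\mathrm{Reg}(\tilde\pi)\le\varepsilon\Psi,\qquad |T-\mathsf{KOT}_\varepsilon|\le|\bar\Delta|+\varepsilon\Psi. \tag{5}$$

Set $u=(\bar\Delta-\Delta)/\varepsilon$, $U=\int u\,d\tilde\pi$ and $K=\mathrm{KL}(\tilde\pi\|\pi)$. By (2),
$$T-\mathsf{KOT}_\varepsilon=\bar\Delta-\varepsilon(U-K).$$
Using $\pi$ as a competitor for the cost $c+\Delta$ shows that $K\le U$. For independent $\omega,\omega'\sim\pi$, Jensen's inequality, symmetry and convexity of $\cosh$ give
$$\int e^{2u}d\pi\le\mathbb E\cosh\frac{2(\Delta(\omega')-\Delta(\omega))}{\varepsilon}\le e^\Psi.$$
The Donsker–Varadhan inequality now yields $2U\le K+\Psi$. Thus $0\le K\le U\le\Psi$, which proves (5).

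**Step 2: Fourier truncation.** For $A=P_N$, property (1) gives $|\Delta|\le4g_+a_N$. By (4), the objective error is $\lesssim N^{-2s}=\eta\sqrt N$. Since $\log\cosh t\le\min\{|t|,t^2\}$, the regret is $\lesssim\min\{N^{-2s},N^{-4s}/\varepsilon\}$ by (5).

**Step 3: One pair under the sketch.** Fix $x,y\in\mathcal X$ and put $z=x-y$. For the map (3),
$$|Az|^2-\|z\|^2\overset{d}=\|(P_L-P_n)z\|^2\Big(\frac{\chi_n^2}n-1\Big)-\|z-P_Lz\|^2.$$
The first squared norm is at most $4a_n\lesssim\eta\sqrt N$, and the second is at most $4a_L\lesssim\eta$. Use the Lipschitz bound on $g$, the inequality $\cosh(t+t')\le\frac12(\cosh2t+\cosh2t')$, and A.1. This gives constants $c_0,C>0$ such that
$$\mathbb E\cosh(\lambda\Delta(x,y))\le e^{C\lambda^2\eta^2}\qquad\text{for }0\le\lambda\le c_0\sqrt N/\eta. \tag{6}$$
Taking $\lambda=c_0/\eta$ also gives $\mathbb E|\Delta(x,y)|\lesssim\eta$.

**Step 4: Averaging over the plan.** Put $C_0=4/c_0$ and suppose $\varepsilon\ge C_0\eta/\sqrt N=C_0N^{-2s-1}$. The plan $\pi$ does not depend on $G$, so Jensen's inequality and (6) give $\mathbb E\Psi\lesssim\eta^2/\varepsilon^2$. By (5),
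$$\mathbb E\,\mathrm{Reg}(\tilde\pi)\lesssim\eta^2/\varepsilon,\qquad \mathbb E|T-\mathsf{KOT}_\varepsilon|\lesssim\eta\sqrt{1+\eta^2/\varepsilon^2}.$$
Together with Step 2, this proves Theorem 2(1).

**Step 5: Finitely many atoms.** Suppose $1+\log b\le N$. Taking the maximum over at most $b^2$ pairs of atoms, (6) implies
$$\lambda\,\mathbb E\max|\Delta|\le\log(2b^2)+C\lambda^2\eta^2.$$
Choose $\lambda=c_0\sqrt{1+\log b}/\eta$. By (4), the expected error is $\lesssim\eta\sqrt{1+\log b}$.

If the hypothesis of Step 4 or Step 5 fails, truncation already achieves the error bound of that step. The best of the three bounds is therefore $\lesssim\eta\sqrt I$, as Theorem 1 requires. Applying the same bound to each of the three terms handles $S_\varepsilon$. ∎

### A.3 Proof of Indistinguishability (Proposition 2)

We construct points at Gaussian scale and divide them by $\sqrt{2M}$ at the end.

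**Step 1: The planted law.** Under both laws, $x_1,\dots,x_J$ are independent with law $\gamma$. Under $\mathbb P_1$, draw independent uniform indices $i_1,\dots,i_J\in\{1,\dots,J\}$ and independent $\xi_j\sim\gamma$, and set
$$y_j=\rho x_{i_j}+\sqrt{1-\rho^2}\,\xi_j.$$

If $J=1$, let $\mathbb P_0$ make $y_1$ an independent standard Gaussian. The KL divergence between the laws of the first $N$ coordinates is then $-\frac N2\log(1-\rho^2)\le1/400$, and Pinsker's inequality gives assertion 1. Steps 2–4 treat the other case.

**Step 2: The null law.** Under $\mathbb P_1$, given the $x_i$, the $y_j$ are independent with $\gamma$-density
$$f=1+\sum_{\beta\ne0}\rho^{|\beta|}h_\beta H_\beta,\qquad h_\beta=\frac1J\sum_{i=1}^JH_\beta(x_i).$$
For $\beta\neq0$ we have $\mathbb Eh_\beta^2=1/J$. Let $\tau$ clip real numbers to $[-\frac14,\frac14]$, and define
$$\ell=\sum_{1\le|\beta|\le m}\rho^{|\beta|}h_\beta H_\beta,\qquad q=1+\tau(\ell)-\int\tau(\ell)\,d\gamma.$$
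Then $q$ is a probability density with $\frac12\le q\le\frac32$. Under $\mathbb P_0$, given the $x_i$, draw the $y_j$ independently from $q\,d\gamma$.

Projection onto polynomials of degree at most $m$ commutes with orthogonal transformations, so both laws are invariant. Since $\int\ell\,d\gamma=0$ and $|\tau(t)-t|\le t^2$,
$$\|q-1-\ell\|_2^2\le\|\ell\|_4^4\le9^m\|\ell\|_2^4. \tag{7}$$

**Step 3: Counting Hermite terms.** A bar denotes integration over the last $M-N$ coordinates. It retains exactly the Hermite terms supported on the first $N$ coordinates. For $0\le t\le\frac12$ and every $n$,
$$\sum_{\beta\in\mathbb N_0^n}t^{|\beta|}=(1-t)^{-n}\le e^{2nt}.$$
Recall that $\rho^2=m/(12N)\le1/12$. The high-degree part that survives projection satisfies
$$\mathbb E\|\bar f-1-\bar\ell\|_2^2=\frac1J\sum_{\substack{\beta\in\mathbb N_0^N\\|\beta|>m}}\rho^{2|\beta|}\le\frac{e^{-m}}J\sum_{\beta\in\mathbb N_0^N}(e\rho^2)^{|\beta|}\le\frac{e^{-m+em/6}}J\le\frac{e^{-m/2}}J.$$
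The low-degree part in the full space satisfies
$$\mathbb E\|\ell\|_2^2\le\frac{B^m}J\sum_{\beta\in\mathbb N_0^M}(\rho^2/B)^{|\beta|}\le\frac{B^me^{m/6}}J.$$

**Step 4: The projected clouds are close.** By Markov's inequality, with probability at least $0.98$ over the $x_i$, both squared norms in Step 3 are at most $100$ times their stated bounds. On this event, $\bar q\ge\frac12$ and (7) give
$$
\begin{aligned}
\chi^2(\bar f\|\bar q)&\le4\|\bar f-1-\bar\ell\|_2^2+4\|q-1-\ell\|_2^2\\
&\le\frac{400e^{-m/2}}J+\frac{4\cdot10^4\,(9e^{1/3}B^2)^m}{J^2}\le\frac{40400\,e^{-m/2}}J.
\end{aligned}
$$
The last inequality uses $J=(25B^2)^m$ and $9e^{1/3}/25<e^{-1/2}$.

Conditionally on such $x_i$, the KL divergence between the laws of all $J$ projected points $y_j$ is at most $J\chi^2(\bar f\|\bar q)\le40400e^{-18}$. Pinsker's inequality bounds their total variation distance by $0.02$. The $x_i$ have the same law under both hypotheses, so adding the exceptional probability $0.02$ proves assertion 1.

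**Step 5: Distances in the full space.** This step covers both choices of $(J,\rho)$. Put $t=\theta\rho$.

Under $\mathbb P_0$, each pair $(x_i,y_j)$ has density at most $3/2$ with respect to $\gamma\otimes\gamma$. Under that product measure, $|x_i-y_j|^2\sim2\chi_M^2$.

Under $\mathbb P_1$, condition on the indices. Every point is standard Gaussian. The squared distance $|x_i-y_j|^2$ has law $2(1-\rho)\chi_M^2$ if $i=i_j$, and law $2\chi_M^2$ otherwise.

Now divide all points by $\sqrt{2M}$, and note that $(1-\rho)(1+t)\le1+t-\rho$. A union bound over $J^2$ distances and $2J$ norms shows that the inequalities in assertions 2 and 3, including the stronger one for all pairs $(x_{i_j},y_j)$, fail with probability at most $5J^2e^{-Mt^2/8}$. In the two cases this equals
$$5e^{-B\theta^2/3200}\qquad\text{and}\qquad5\exp\{m(4\log(5B)-B\theta^2/96)\}.$$
Both are at most $0.01$ once $B$ is large in terms of $\theta$.

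It remains to find the matching, which is immediate if $J=1$. Otherwise, the number of distinct values among $i_1,\dots,i_J$ has mean at least $(1-e^{-1})J$. Its variance is at most $J/4$, because the occupancy indicators are negatively correlated. By Chebyshev's inequality it is at least $J/2$, except with probability at most $15/J<0.01$. Match each index that occurs to one of its copies, and complete the matching arbitrarily. ∎

### A.4 Proof of the Minimax Lower Bound (Theorem 1 and Corollary 1)

Apply Proposition 2 with $\theta=g_-/(8g_+)$. Identify $\mathbb R^M$ with $V_M$ and put $a=a_M\asymp N^{-2s}$. Let $\mu$ and $\nu$ be uniform on the points $\sqrt a\,x_i$ and $\sqrt a\,y_j$, respectively. Call the events in assertions 2 and 3 *good*. On these events, both measures are supported in $\mathcal X$ by (1). Extend the scheme arbitrarily to observations on which it is undefined.

**Step 1: Adaptivity does not help.** Fix the seed, and let $Z$ be the $M\times2J$ matrix of points. For each measurement direction $v\in\mathbb R^M$, reveal the whole row $v^\top Z$. These rows determine the observed pushforwards. By Gram–Schmidt, we may assume that the directions are orthonormal.

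Set $Z^0=Z$ and $Z^{i+1}=O_{i+1}Z^i$. Here $O_{i+1}$ is orthogonal, fixes the first $i$ coordinate vectors, and sends the next measurement direction, in the current coordinates, to coordinate vector $i+1$. It can be chosen as a function of the first $i$ rows of $Z^i$.

Given its first $i$ rows, the remaining rows of an orthogonally invariant matrix are $O(M-i)$-invariant. By induction, each $Z^i$ has the law of $Z$. The output is a function of the first $N$ rows of $Z^N$, and it is the same function under both hypotheses. Its two laws therefore differ by at most $0.04$ in total variation. Averaging over the seed preserves this bound.

**Step 2: Choice of parameters.** Put $m=\lfloor c_1I\rfloor$ for a small constant $c_1\in(0,1]$. Use the first case of Proposition 2 if $m<36$, and the second otherwise. Once $c_1$ is fixed, both cases give $\rho\gtrsim\sqrt{I/N}$. We claim that $c_1$ can be chosen so that
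$$J\le b,\qquad\varepsilon\log J\le g_-a\rho/16. \tag{8}$$

This is trivial if $J=1$. Otherwise $I\ge36$, so $m\le2c_1(I-1)$, and the definition of $I$ gives
$$m\le2c_1\log b,\qquad\varepsilon\sqrt m\le\sqrt{2c_1}\,\eta.$$
Also $\log J=2m\log(5B)$, and $a\rho\gtrsim\eta\sqrt m$ with a constant independent of $c_1$. Hence (8) holds for small $c_1$.

**Step 3: The objectives are separated.** Put $v_*=g(a(1+\theta\rho))$. On the good event for $\mathbb P_0$, every pair costs at least $v_*-2g_+a\theta\rho$, so
$$\mathsf{KOT}_\varepsilon(\mu,\nu)\ge v_*-g_-a\rho/4.$$
On the good event for $\mathbb P_1$, the matching defines a coupling with relative entropy at most $\log J$, so
$$\mathsf{KOT}_\varepsilon(\mu,\nu)\le v_*-g_-a\rho/2+\varepsilon\log J.$$
Both self-transport terms lie in $[0,\varepsilon\log J]$, by the diagonal coupling. By (8), the two ranges of values are separated by at least $\Gamma=g_-a\rho/8$, for $S_\varepsilon$ as well as for $\mathsf{KOT}_\varepsilon$.

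**Step 4: Conclusion.** Test the hypotheses by comparing $T$ with the midpoint of the gap. By Step 1, the two error probabilities sum to at least $0.96$. Under one hypothesis, the test therefore errs on a good instance with probability at least $0.46$. On that event, the estimation error is at least $\Gamma/2$. Some $\mu,\nu\in\mathcal P_b$ must then have expected error at least
$$0.23\,\Gamma\gtrsim N^{-2s}\sqrt{I/N}.$$
This proves Theorem 1. ∎

**Proof of Corollary 1.** Take $\varepsilon=0$, $a=1$, $g(r)=r^{p/2}$ and $I=\min\{N,1+\log b\}$. Step 3 uses only monotonicity of $g$ and bounds on $g'$ over $[\frac12,2]$, so let $g_\pm$ be those bounds. If $BN>D$, the conclusion already holds. Otherwise, embed the construction in $\mathbb R^D$.

The two thresholds in Step 3 lie between $g(\frac12)$ and $g(2)$. The corresponding thresholds for $W_p$ thus have ratio at least $1+c'\sqrt{I/N}$, where $c'>0$ depends only on $p$. If this ratio exceeded $(1+\delta)/(1-\delta)$, the scheme would yield a test with total error at most $2(\frac13+0.02)<0.96$, contradicting Step 1.

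Hence $\delta\ge c''\sqrt{I/N}$ for some $c''>0$ depending only on $p$. Choosing $\delta_p<c''$ excludes $I=N$. Therefore $N\ge(c'')^2\delta^{-2}\log b$. ∎

### A.5 Proof of the Regret Lower Bound (Theorem 2(2))

Let $M=8N$ and $a=a_M$, and let $\mu$ be uniform on the sphere of radius $\sqrt a$ in $V_M$. By rotational symmetry, the probability measure $\pi\propto e^{-c/\varepsilon}\mu\otimes\mu$ has both marginals equal to $\mu$. It is optimal by A.1.

**Step 1: Conditioning on the measurements.** Let $P$ project $V_M$ onto the orthogonal complement of $\ker(A|_{V_M})$. This kernel has dimension $n\in[7N,8N]$. Let $(X,Y)$ follow an $A$-lift $\pi'$, which we may assume has finite regret. Given $(PX,PY)$,
$$X-PX=r_X\omega,\qquad Y-PY=r_Y\omega',$$
where the radii are determined and $\omega,\omega'$ are independent uniform unit vectors in the kernel.

Conditionally, $-c(X,Y)/\varepsilon=\phi(W)$, where $W=\langle\omega,\omega'\rangle$ and $\phi'\ge2g_-r_Xr_Y/\varepsilon$. The conditional law of $\pi$ is that of $\pi'$ tilted by $e^{\phi(W)}$. The chain rule for relative entropy gives
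$$\mathrm{KL}(\pi'\|\pi)\ge\mathbb E\big[\log\mathbb E_We^{\phi(W)}-\mathbb E_W\phi(W)\big]. \tag{9}$$
The bracket is nonnegative by Jensen's inequality.

**Step 2: Reduction to a linear tilt.** Since $\mathbb E\|PX\|^2\le a/8$, we have $r_X^2\ge a/2$ with probability at least $3/4$. The same holds for $Y$. With probability at least $1/2$, therefore, $\phi'\ge\lambda:=g_-a/\varepsilon$.

On this event, $e^{\lambda w}$ and $e^{\phi(w)-\lambda w}$ are both nondecreasing in $w$. Chebyshev's association inequality, Jensen's inequality and $\mathbb EW=0$ give
$$\mathbb E_We^{\phi(W)}\ge\mathbb Ee^{\lambda W}\;\mathbb E_We^{\phi(W)-\lambda W}\ge\mathbb Ee^{\lambda W}\,e^{\mathbb E_W\phi(W)}.$$
So the right side of (9) is at least $\frac12\log\mathbb Ee^{\lambda W}$.

**Step 3: Conclusion.** The moments of a coordinate on the sphere give
$$\mathbb Ee^{\lambda W}=\sum_{j\ge0}\frac{\lambda^{2j}}{2^jj!\,n(n+2)\cdots(n+2j-2)}\ge\sum_{j=0}^n\frac1{j!}\Big(\frac{\lambda^2}{6n}\Big)^j\ge\Big(1+\frac{\lambda^2}{6n^2}\Big)^n.$$
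Its logarithm is at least $\lambda^2/(7n)$ for $\lambda\le n$. By convexity, it is at least $\lambda/7$ for $\lambda\ge n$. Now (2) yields
$$\mathrm{Reg}(\pi')\ge\frac\varepsilon{14}\min\Big\{\frac{\lambda^2}n,\lambda\Big\}\gtrsim\min\Big\{\frac{N^{-4s-1}}\varepsilon,N^{-2s}\Big\}.\qquad∎$$

### A.6 Proof for Fixed Encoders (Proposition 1)

Put $a=a_{N+1}$. Apply the Borsuk–Ulam theorem to the sphere of radius $\sqrt a$ in $V_{N+1}$, which lies in $\mathcal X$. It gives a point $z$ with $A(z)=A(-z)$.

The pairs $(\delta_z,\delta_z)$ and $(\delta_z,\delta_{-z})$ have identical pushforwards. Their objectives are $0$ and $g(4a)\gtrsim N^{-2s}$, which proves the first claim.

For $\mu=\nu=\frac12(\delta_z+\delta_{-z})$, the only $A$-lift is the product measure, whose objective is $g(4a)/2$. By symmetry, the optimal value is $-\varepsilon\log\frac{1+e^{-g(4a)/\varepsilon}}2$. The regret is therefore
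$$\varepsilon\log\cosh\frac{g(4a)}{2\varepsilon}\gtrsim\min\{N^{-2s},N^{-4s}/\varepsilon\}.$$
Step 2 of A.2 gives the matching upper bounds. ∎
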